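# Learning the shape of a neighbourhood: a characterization of pointwise adaptation under an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local regression method must choose a neighbourhood of the test point. In several dimensions this means choosing a shape, that is, a metric or a set of relevant features. We determine which pointwise guarantees such a choice can have. A candidate consists of a shape $H$, on whose translates the target is nearly polynomial, and a window $W$ in which this holds. We prove that effective sample sizes $nv_a$ are simultaneously attainable for polynomially many candidates if and only if, up to constants, $\min(v_a,v_b)\le |H_a\cap W_b|$ for every pair. Our estimator needs neither knowledge nor smoothness of the covariate density, and it covers mean, quantile and logistic regression. It therefore adapts pointwise to anisotropic smoothness of any order and any orientation under a rough, unknown design. The characterization also gives the price of locality. If the bias of a box $H$ is measured on $H$ alone, then variance $\log n/(n|H|^2)$ is attainable, and the exponent $2$ cannot be lowered in any dimension $d\ge2$.

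## 1 Introduction

### 1.1 Nonparametric regression: choosing a shape

Many learning rules predict at a point $x$ from the data in a neighbourhood whose shape is itself learned. Examples are regression trees, adaptive nearest neighbours [11] and local variable selection [17]. An elongated neighbourhood ignores the directions in which the target is flat, which can remove the curse of dimensionality. We ask whether a learned shape can be as good, at the given point, as the best one.

We observe $2n$ independent copies of a pair $(X,Y)$ with $X\in\mathbb R^d$. Write $Q=[-\frac12,\frac12]^d$. The target is a Borel function $f:\mathbb R^d\to[-1,1]$, identified through a known score function $\psi$. We assume the following.

**(A1)** On $x+Q$, the law of $X$ has a density with values in $[\mu_0,\mu_1]$, where $\mu_0>0$.

**(A2)** Put $\Psi(z,t)=\mathbb E[\psi(Y,t)\mid X=z]$. There are $\kappa_0,\kappa_1,\sigma>0$ such that, for all $z$ and $-2\le t\le t'\le2$,
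$$\Psi(z,f(z))=0,\qquad \kappa_0(t'-t)\le\Psi(z,t)-\Psi(z,t')\le\kappa_1(t'-t),\qquad \mathbb E\big[e^{\psi(Y,t)^2/\sigma^2}\mid X=z\big]\le2 .$$

The choice $\psi(y,t)=y-t$ gives mean regression with sub-Gaussian noise. The choice $\psi(y,t)=y-(1+e^{-t})^{-1}$ gives logistic regression. The choice $\psi(y,t)=\frac12-\mathbf 1\{y\le t\}$ gives median regression, provided the conditional density of $Y$ is bounded above and below on $[-2,2]$. Other quantiles are treated in the same way.

For nested neighbourhoods the problem is well understood. Lepski's method and its descendants [18, 19, 10] select a near-optimal radius, and their guarantees involve $f$ only inside the oracle's neighbourhood. They also cope with unknown designs [8, 16]. Shapes are not nested, and this raises two questions which, to our knowledge, have remained open.

1. Is pointwise adaptation to the shape possible, for all orders of smoothness, when the covariate density is unknown and has no regularity?
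2. How local can the guarantee be? In particular, can it depend on $f$ only inside the oracle's neighbourhood?

### 1.2 From hold-out validation to pointwise bounds

Take $d=2$ and $x=0$. Suppose half of the data has produced two fits: a histogram $g$ on vertical strips of width $h$, and a histogram $g'$ on horizontal strips. Let $V$ and $V'$ be the two strips through the origin. Comparing the fits on $V\cap V'$ is wasteful, since this set has area $h^2$. However, $u=g-g'$ is a function of $z_1$ plus a function of $z_2$, so
$$u(0)=\operatorname{av}_Vu+\operatorname{av}_{V'}u-\operatorname{av}_Qu,\tag{1}$$
where $\operatorname{av}$ denotes a Lebesgue average. All three sets have area at least $h$.

Cancellations of this kind underlie the selection rules of [14, 9]. They fail for averages under a general design. For example, if $f$ depends only on $z_1$, then $\mathbb E[f(X)\mid X\in V']$ and $\mathbb E[f(X)\mid X\in Q]$ may still differ by a constant. Reweighting by an estimated density would repair this, but (A1) is too weak for the density to be estimated at any rate.

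We instead apply (1) to the fitted functions and keep only its consequence
$$|u(0)|\le\operatorname{av}_V|u|+\operatorname{av}_{V'}|u|+\operatorname{av}_Q|u| .$$
Under (A1), averages of a nonnegative function change by at most a constant factor. They can be controlled by testing each fit against the other on the second half of the data. Two fits that both pass these tests must therefore be close at the origin.

If $g'$ is trusted only in a window $W$, this argument can use only the part $V\cap W$ of the first strip. We will show that the resulting loss is unavoidable.

### 1.3 Our contributions in relation to earlier work

Pointwise selection among anisotropic kernels was developed for Gaussian white noise by Kerkyacharian, Lepski and Picard [14], Goldenshluger and Lepski [9], and Klutchnikoff [15]. These are the closest antecedents of our upper bound. Lepski and Serdyukova [20] treat random design and an unknown index direction. Their upper bounds are for $d=2$, and their estimator divides by the design density, which is known in their main results. For robust losses, the anisotropic results of [4, 5] concern locally constant fits. Xu, Cai and Tan [24] recently showed that CART attains pointwise anisotropic rates up to logarithms, under structural assumptions on the regression function and the covariates.

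Several of our tools are borrowed. The sign tests are local versions of the Scheffé tests of Yatracos [25] and Devroye and Lugosi [7]. The mixed differences play the role of the commuting kernels in [9]. Stage 2 of the proof turns a local goodness-of-fit statistic into a pointwise bound through the equivalence of norms on polynomials, as Chatterjee, Goswami and Mukherjee [3] do in dimension one. The principle that adaptation for a linear functional is governed by pairs of models appears in [1, 2, 13].

Our contributions are as follows.

- We give a geometric condition that is necessary and sufficient for a pointwise oracle inequality over shapes and windows (Theorems 1 and 2). Knowing the design does not weaken this condition.
- We answer the first question positively, for anisotropic Hölder classes with unknown orientation and for anisotropic Nikol'skii classes (Corollaries 3 and 4).
- We answer the second question by computing the exact exponent that locality costs (Corollary 5).
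- We show that full spatial adaptivity over cubes forces the curse of dimensionality, even for targets that depend on a single coordinate (Proposition 6).

### 1.4 Outline

Section 2 defines the estimator, which we call SCOPE (Shape Choice by Out-of-sample Pairwise Evaluation), and states the results. Section 3 proves the oracle inequality. Section 4 proves the converse and the consequences. Section 5 concerns computation, and Section 6 discusses limitations.

### 1.5 Notation and conventions

Lebesgue measure is $|\cdot|$, and $\operatorname{av}_R\phi=|R|^{-1}\int_R\phi$. The space $\mathcal P_r$ of polynomials of total degree at most $r$ has dimension $d_r$. We assume $n\ge3$ and set
$$\varepsilon(v)=\sqrt{\frac{\log n}{nv}},\qquad \Delta^m_u\phi(z)=\sum_{k=0}^m(-1)^k\binom mk\phi(z+ku).$$

A *body* is a compact convex set with nonempty interior that is symmetric about the origin. Throughout, $\mathcal K$ is either the class of all bodies or the class of axis-parallel boxes centred at the origin. Both are closed under dilation, intersection and Minkowski addition. Such a box is *dyadic* if its side lengths are powers of two. For $K\in\mathcal K$, define
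$$\mathsf M_K\phi(z)=\max\Big\{|\phi(z)|,\ \sup_{E\in\mathcal K,\ E\subset K}\operatorname{av}_{z+E}|\phi|\Big\}.$$

Unless stated otherwise, $c$ and $C$ depend only on $d$, the constants in (A1)–(A2), and the parameters $r,\gamma,\tau$ of Theorem 1.

## 2 Description of SCOPE and risk bounds

### 2.1 Frames and compatible volumes

A *frame* is a pair $a=(H_a,W_a)$ of members of $\mathcal K$ such that $H_a$ is a parallelepiped, $H_a\subset W_a\subset Q$ and $|H_a|\ge1/n$. We call $H_a$ its shape and $W_a$ its window. Its bias at $x$ is
$$B_a=\mathsf M_{W_a/2}\,\omega_a(x),\qquad\text{where}\quad \omega_a(z)=\inf_{q\in\mathcal P_r}\mathsf M_{H_a/2}(f-q)(z).$$
This depends only on the restriction of $f$ to $x+W_a$, and
$$B_a\le\sup_{z\in x+W_a/2}\ \inf_{q\in\mathcal P_r}\ \sup_{z+H_a/2}|f-q| .\tag{2}$$

**Definition.** Let $\mathcal A$ be a finite family of frames. Positive numbers $(v_a)_{a\in\mathcal A}$ are *compatible volumes* if
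$$\min(v_a,v_b)\le|H_a\cap W_b|\qquad\text{for all }a,b\in\mathcal A.\tag{3}$$

Taking $a=b$ gives $v_a\le|H_a|\le1$. If all windows coincide, the full volumes $v_a=|H_a|$ are compatible.

### 2.2 Formal description of the method

Split the data into two halves of size $n$. For half $j\in\{1,2\}$ and a region $R$, let $N_j(R)$ be the number of its covariates in $R$. For functions $g,g'$ with values in $[-2,2]$ on $R$, define
$$S_j(g,g';R)=\frac1{N_j(R)}\sum_{X_i\in R}\operatorname{sgn}\big(g'(X_i)-g(X_i)\big)\,\psi\big(Y_i,g(X_i)\big),$$
where the sum runs over half $j$. If $-\psi$ is the derivative of a loss, $S_j$ is the rate at which the loss on $R$ falls as $g$ moves towards $g'$. Given a threshold $\lambda$, the *local discrepancy* is
$$T_j(g,g';R)=\Big(S_j(g,g';R)-\lambda/\sqrt{N_j(R)}\Big)_+ ,$$
with $T_j=0$ if $N_j(R)=0$.

**Fitting.** For each frame $a$, tile $\mathbb R^d$ by half-open lattice translates of $x+H_a/4$, and keep the tiles that meet $x+W_a/2$. A tile $D$ satisfies $D\subset z+H_a/2$ for every $z\in D$. Hence the retained tiles lie in $x+W_a$, and there are at most $4^dn$ of them.

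On each retained tile, take a $1/n$-net $\mathcal Q_D$ of $\{q\in\mathcal P_r:\sup_D|q|\le2\}$ in the supremum norm on $D$. By the volumetric bound, $(5n)^{d_r}$ elements suffice. Choose
$$\hat q_D\in\arg\min_{q\in\mathcal Q_D}\ \max_{q'\in\mathcal Q_D}T_1(q,q';D).$$
Let $g_a$ equal $\hat q_D$ on each retained tile $D$, and $0$ elsewhere.

**Selection.** For frames $a,b$, put
$$E_{ab}=\tfrac14(H_a\cap W_b),\qquad \mathcal R_{ab}=\{x+E_{ab},\ \ x+E_{ba},\ \ x+E_{ab}+E_{ba}\}.$$
These three regions replace $V,V',Q$ in (1). Let $m=r+1$, and let $U,U'$ be independent and uniform on $E_{ab}/m$ and $E_{ba}/m$. Define the linear functional
$$\Lambda_{ab}(\phi)=\mathbb E_{U,U'}\big[\Delta^m_U\Delta^m_{U'}\phi(x)\big].$$
Difference operators commute, so $\Lambda_{ab}=\Lambda_{ba}$. Also $\mathcal R_{ab}=\mathcal R_{ba}$. The criterion for frame $a$ is
$$J(a)=\varepsilon(v_a)+\max_{b\in\mathcal A}\Big\{|\Lambda_{ab}(g_a)|+\max_{R\in\mathcal R_{ab}}T_2(g_a,g_b;R)\Big\}.$$
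SCOPE returns
$$\hat f(x)=g_{\hat a}(x),\qquad \hat a\in\arg\min_{a\in\mathcal A}J(a).$$
Ties are broken in a fixed order.

### 2.3 The pointwise risk bound and its converse

**Theorem 1 (Oracle inequality).** Fix an integer $r\ge0$ and $\gamma,\tau\ge1$. There is $C_1=C_1(d,r,\gamma,\tau)$ with the following property. Assume (A1)–(A2), let $\mathcal A$ contain at most $n^\gamma$ frames, and let $(v_a)$ be compatible. If $\lambda=C_1\sigma\sqrt{\log n}$, then with probability at least $1-n^{-\tau}$,
$$|\hat f(x)-f(x)|\le C\min_{a\in\mathcal A}\Big\{B_a+\sqrt{\frac{\log n}{nv_a}}\Big\}.\tag{4}$$

For lower bounds we use the *Gaussian model*: $X$ is known to be uniform on $x+Q$, and $Y=f(X)+\xi$ with independent standard normal $\xi$. It satisfies (A1)–(A2) with $\psi(y,t)=y-t$.

**Theorem 2 (Converse).** Let $n\ge16$ and $A\ge1$, and let $(v_a)$ be arbitrary positive numbers. Suppose an estimator $\tilde f$ in the Gaussian model satisfies (4) with constant $A$, with probability at least $1-1/n$, for every Borel $f:\mathbb R^d\to[-1,1]$. Then for all $a,b$,
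$$\min(v_a,v_b)\le A'\max\Big\{|H_a\cap W_b|,\ \frac{\log n}n\Big\},\qquad A'=32A^2(2A)^d.\tag{5}$$

We make four remarks on these theorems.

- They match. Suppose (5) holds. Frames with $v_a\le A'\log n/n$ can be discarded, since their bound in (4) is trivial for a bounded estimator. On the remaining frames, $v_a/A'$ is compatible and Theorem 1 applies.
- The converse grants the estimator exact knowledge of the design. Thus unlabelled data cannot enlarge the set of attainable inequalities (4), apart from constants.
- SCOPE does not use $\mu_0,\mu_1,\kappa_0$ or $\kappa_1$. For quantile and logistic regression, $\psi$ is bounded and $\sigma$ is known.
- The bias $B_a$ is built from absolute approximation errors. It can exceed the signed kernel bias of the white noise theory, but it gives the same rates on the classes below.

### 2.4 Consequences

Say that a univariate function has $C^\beta$ norm at most $L$ if its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$ and its $k$-th derivative is $(\beta-k)$-Hölder with constant $L$. Fix an integer $\ell\ge0$ and take $r=d\ell$. For smoothness indices $\beta_1,\dots,\beta_d$, put
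$$\rho=\sum_j\frac1{\beta_j},\qquad \delta_n=\Big(\frac{\log n}n\Big)^{1/(2+\rho)} .$$

**Corollary 3 (Unknown smoothness, orientation and design).** Let $\mathcal K$ be the class of all bodies. Use all frames $(\Gamma Q,Q)$ where the matrix $\Gamma$ has entries in $n^{-2}\mathbb Z$, with $v_a=|H_a|$. Let $e_1,\dots,e_d$ be any orthonormal basis and let $\beta_j\in(0,\ell+1]\cup\{\infty\}$. Suppose that on every segment of $x+Q$ parallel to $e_j$, the function $f$ has $C^{\beta_j}$ norm at most $L$, or is constant if $\beta_j=\infty$. Then for $n\ge n_0(d)$, with probability at least $1-n^{-\tau}$,
$$|\hat f(x)-f(x)|\le C(1+L)\,\delta_n .$$

This is the adaptive rate of the white noise model with known axes [15]. For a multi-index model with $k$ directions and a $\beta$-smooth link, it equals $(\log n/n)^{\beta/(2\beta+k)}$. Here $k$, $\beta$ and the directions are all unknown.

If every $\beta_j$ is finite, the optimal shape shrinks polynomially. The same proof then works with the window $Q/\log n$ for all large $n$. So smoothness is needed only in some fixed neighbourhood of $x$, which may be unknown.

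**Corollary 4 (Inhomogeneous smoothness).** Let $\mathcal K$ be the class of boxes. Use all frames with a dyadic shape and window $Q$, with $v_a=|H_a|$. Assume (A1) for every $x\in Q$. Suppose that, for the standard basis and some $\beta_j\in(0,\ell+1]$ and $p_j\in(1,\infty)$,
$$\|\Delta^{\ell+1}_{te_j}f\|_{L^{p_j}(\mathbb R^d)}\le L|t|^{\beta_j}\qquad\text{for all }t\text{ and }j .$$
Let $1\le p<p^*=(2+\rho)\big/\sum_j(\beta_jp_j)^{-1}$ and $\tau\ge p/2$. Then
$$\mathbb E\int_Q|\hat f-f|^p\le C\delta_n^p,$$
where $C$ also depends on $L$, $p$, $(\beta_j)$ and $(p_j)$.

This extends the dense-zone rate of [14] to unknown designs and to all scores satisfying (A2). We now let the windows vary.

**Corollary 5 (The price of locality).** Let $d\ge2$ and let $\mathcal K$ be the class of boxes. Take all frames with a dyadic shape and a window of the type listed below. Then (4) holds with $v_a=|H_a|^\theta$.

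| Windows | $\theta$ |
|---|---|
| $W_a=Q$ | $1$ |
| $W_a$ any dyadic cube containing $H_a$ | $2-1/d$ |
| $W_a=H_a$ | $2$ |

In each case $\theta$ is optimal. Even in the Gaussian model, no sequence of estimators satisfies (4) with a smaller exponent, a fixed constant and probability $1-1/n$.

In dimension one, an estimator can attain the parametric rate on every interval around $x$ on which $f$ is constant. Theorem 1 gives the analogue for cubes, because the frames $(sQ,sQ)$ with $v=s^d$ are compatible. The next result shows that this property rules out any gain from irrelevant features.

**Proposition 6 (Spatial adaptivity forces the curse of dimensionality).** Consider the Gaussian model, and let $A\ge1$ and $\beta>0$. Suppose that, for every $s\in(0,1]$ and every $f$ vanishing on $x+sQ$,
$$\mathbb P_f\big(|\tilde f(x)|>A\,\varepsilon(s^d)\big)\le1/n .$$
Then for $n\ge n_0(A,\beta,d)$ there is $f(z)=F(z_1)$, with $F$ of $C^\beta$ norm at most $1$, such that
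$$\mathbb P_f\Big(|\tilde f(x)-f(x)|\ge c(A,\beta,d)\,(\log n/n)^{\beta/(2\beta+d)}\Big)\ge\tfrac12 .$$

## 3 Proof of the main result

We take $x=0$ and prove Theorem 1 in four stages. Two elementary lemmas are deferred to §3.1.

**Stage 1: What the discrepancy measures.** Let $\nu\ge1$ and $\lambda=C_0\sigma\sqrt{\nu\log n}$, where $C_0$ is a large absolute constant.

**Lemma 7.** Fix $j$, a Borel set $R\subset Q$ with $|R|>0$, and deterministic functions $g,g':R\to[-2,2]$. With probability at least $1-5n^{-\nu}$,
$$T_j(g,g';R)\le C\operatorname{av}_R|g-f|,\tag{6}$$
$$\operatorname{av}_R|g-g'|\le C\big\{T_j(g,g';R)+T_j(g',g;R)+\sqrt\nu\,\varepsilon(|R|)\big\}.\tag{7}$$

*Proof.* Put
$$\bar S(g,g')=\mathbb E\big[\operatorname{sgn}(g'-g)(X)\,\Psi(X,g(X))\mid X\in R\big].$$
The conditional density of $X$ on $R$ lies between $\mu_0/(\mu_1|R|)$ and $\mu_1/(\mu_0|R|)$. By (A2), at every point $z$ of $R$,
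$$|\Psi(z,g)|\le\kappa_1|g-f|,\qquad \operatorname{sgn}(g'-g)\,\{\Psi(z,g)-\Psi(z,g')\}\ge\kappa_0|g-g'| .$$
Therefore
$$\bar S(g,g')\le C\operatorname{av}_R|g-f|,\qquad \bar S(g,g')+\bar S(g',g)\ge c\operatorname{av}_R|g-g'| .\tag{8}$$

Condition on which covariates fall in $R$. The summands of $S_j(g,g';R)$ are then i.i.d., with mean $\bar S(g,g')$ and sub-Gaussian norm at most $\sigma$. If $N_j(R)>0$, Hoeffding's inequality [23, §2.6] gives
$$|S_j(g,g';R)-\bar S(g,g')|\le\lambda/\sqrt{N_j(R)}$$
except with probability $2n^{-\nu}$. The same holds with $g$ and $g'$ exchanged. Together with (8), this proves (6), which is trivial if $N_j(R)=0$.

If $n\mu_0|R|<8\nu\log n$, then (7) holds because its left side is at most $4$. Otherwise Chernoff's bound gives $N_j(R)\ge n\mu_0|R|/2$ except with probability $n^{-\nu}$. In that case $\bar S\le T_j+C\sqrt\nu\,\varepsilon(|R|)$ for both orders of $g,g'$. Now (7) follows from (8). ∎

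We apply Lemma 7 with $j=1$ to every retained tile and every pair of polynomials in its net. Conditionally on the first half, we apply it with $j=2$ to every pair $g_a,g_b$ and every $R\in\mathcal R_{ab}$. The number of applications is at most
$$4^dn^{\gamma+1}(5n)^{2d_r}+3n^{2\gamma}.$$
Choose $\nu=\nu(d,r,\gamma,\tau)$ so that this is at most $n^{\nu-\tau}/5$ for all $n\ge3$, and set $C_1=C_0\sqrt\nu$. All the applications then succeed with probability at least $1-n^{-\tau}$. The rest of the proof is deterministic on this event.

**Stage 2: The error of each fit.**

**Lemma 8.** For every frame $a$ and every $z\in W_a/2$,
$$|g_a(z)-f(z)|\le C\{\omega_a(z)+\varepsilon(|H_a|)\}.$$

*Proof.* Let $D$ be the tile containing $z$. Take any $q\in\mathcal P_r$ and put $\eta=\mathsf M_{H_a/2}(f-q)(z)$. Since $D\subset z+H_a/2$ and $|D|=2^{-d}|H_a/2|$,
$$|f(z)-q(z)|\le\eta,\qquad \operatorname{av}_D|f-q|\le2^d\eta .$$
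If $\sup_D|q|>2$, then $|f|\le1$ and Lemma 11(ii) give $\eta\ge c$. In this case $|g_a(z)-f(z)|\le3\le C\eta$.

Otherwise choose $q^\circ\in\mathcal Q_D$ within $1/n$ of $q$ on $D$. The definition of $\hat q_D$ and (6) give
$$\max_{q'}T_1(\hat q_D,q';D)\le\max_{q'}T_1(q^\circ,q';D)\le C(\eta+1/n).$$
By Lemma 11(i) and (7),
$$\sup_D|\hat q_D-q^\circ|\le C\operatorname{av}_D|\hat q_D-q^\circ|\le C\{\eta+1/n+\varepsilon(|H_a|)\}.$$
Since $1/n\le\varepsilon(|H_a|)$, the triangle inequality gives $|g_a(z)-f(z)|\le C\{\eta+\varepsilon(|H_a|)\}$. Take the infimum over $q$. ∎

Define $\mathrm{err}_a=\mathsf M_{W_a/2}(g_a-f)(0)$. Lemma 8 and $v_a\le|H_a|$ imply
$$\mathrm{err}_a\le C\{B_a+\varepsilon(v_a)\}.\tag{9}$$

**Stage 3: From three averages to the value at a point.** Both $E_{ab}$ and $E_{ba}$ lie in $\frac14(W_a\cap W_b)$. Applying (3) to $(a,b)$ and to $(b,a)$, we find that every $R\in\mathcal R_{ab}$ satisfies
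$$R\in\mathcal K,\qquad R\subset\tfrac12(W_a\cap W_b),\qquad |R|\ge4^{-d}\min(v_a,v_b).\tag{10}$$

**Lemma 9.** For every bounded Borel function $\phi$,
$$|\Lambda_{ab}(\phi)-\phi(0)|\le C\sum_{R\in\mathcal R_{ab}}\operatorname{av}_R|\phi| .\tag{11}$$
Moreover,
$$|\Lambda_{ab}(f)|\le4^mB_a .\tag{12}$$

*Proof.* Expanding the differences gives
$$\Lambda_{ab}(\phi)=\sum_{k,l=0}^m(-1)^{k+l}\binom mk\binom ml\,\mathbb E\,\phi(kU+lU').$$
The term $k=l=0$ is $\phi(0)$. For $k\ge1$, the vector $kU$ lies in $E_{ab}$ and has density at most $m^d/|E_{ab}|$. The corresponding statement holds for $lU'$ and $E_{ba}$.

For $k,l\ge1$, the vector $kU+lU'$ ranges over $\frac kmE_{ab}+\frac lmE_{ba}$. This set lies between $(E_{ab}+E_{ba})/m$ and $E_{ab}+E_{ba}$. By Lemma 12, the density of $kU+lU'$ is at most $(4m)^d/|E_{ab}+E_{ba}|$. This proves (11).

The operator $\Delta^m_U$ annihilates $\mathcal P_r$. Each $kU$ is either zero or uniform on a member of $\mathcal K$ contained in $H_a/2$. Hence, for every $z$ and $q\in\mathcal P_r$,
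$$\mathbb E|\Delta^m_Uf(z)|=\mathbb E|\Delta^m_U(f-q)(z)|\le2^m\,\mathsf M_{H_a/2}(f-q)(z).$$
Thus $\mathbb E|\Delta^m_Uf(z)|\le2^m\omega_a(z)$. By independence of $U$ and $U'$,
$$|\Lambda_{ab}(f)|\le2^m\sum_{l=0}^m\binom ml\,\mathbb E\,\omega_a(lU').$$
Each $lU'$ is either zero or uniform on a member of $\mathcal K$ contained in $W_a/2$. So each expectation is at most $B_a$, which proves (12). ∎

Inequality (12) involves only the bias of $a$. A good frame is therefore not penalized for being compared with a bad one.

**Stage 4: Analysis of the selection criterion.**

**Proposition 10.** For all frames $a,b$,
$$J(a)\le C\{\mathrm{err}_a+B_a+\varepsilon(v_a)\},\qquad |g_a(0)-g_b(0)|\le C\{J(a)+J(b)\}.$$

*Proof.* By (10), $\operatorname{av}_R|g_a-f|\le\mathrm{err}_a$ for each $R\in\mathcal R_{ab}$. Hence (6) gives $T_2(g_a,g_b;R)\le C\,\mathrm{err}_a$. Lemma 9 gives
$$|\Lambda_{ab}(g_a)|\le|\Lambda_{ab}(f)|+|\Lambda_{ab}(g_a-f)|\le C(B_a+\mathrm{err}_a).$$
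Taking the maximum over $b$ proves the first claim.

For the second, apply (11) to $g_a-g_b$ and use $\Lambda_{ab}=\Lambda_{ba}$:
$$|g_a(0)-g_b(0)|\le|\Lambda_{ab}(g_a)|+|\Lambda_{ba}(g_b)|+C\sum_{R\in\mathcal R_{ab}}\operatorname{av}_R|g_a-g_b| .$$
By (7) and (10), each average is at most
$$C\big\{T_2(g_a,g_b;R)+T_2(g_b,g_a;R)+\varepsilon(v_a)+\varepsilon(v_b)\big\}.$$
Since $\mathcal R_{ab}=\mathcal R_{ba}$, every term that remains is bounded by $J(a)$ or $J(b)$. ∎

*Proof of Theorem 1.* For any frame $a$ we have $J(\hat a)\le J(a)$. Proposition 10 and (9) give
$$|\hat f(0)-f(0)|\le|g_{\hat a}(0)-g_a(0)|+\mathrm{err}_a\le CJ(a)+\mathrm{err}_a\le C\{B_a+\varepsilon(v_a)\}.\qquad∎$$

### 3.1 Two facts about polynomials and convex bodies

**Lemma 11.** Let $D$ be a parallelepiped and $q\in\mathcal P_r$. With constants depending only on $d$ and $r$:

(i) $\sup_D|q|\le C\operatorname{av}_D|q|$;

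(ii) if $\sup_D|q|\ge2$, then $\operatorname{av}_D(|q|-1)_+\ge c$.

*Proof.* Both statements are affine invariant, so take $D=Q$. The first is the equivalence of norms on a finite-dimensional space. For the second, the functional $q\mapsto\operatorname{av}_Q(|q|-1)_+$ is continuous and positive on the compact set $\{\sup_Q|q|=2\}$. It does not decrease when $q$ is multiplied by a factor larger than one. ∎

The next lemma is a form of the Rogers–Shephard inequality [21].

**Lemma 12.** If $Z,Z'$ are independent and uniform on bodies $F,F'$, then the density of $Z+Z'$ is at most $4^d/|F+F'|$.

*Proof.* The density is $\varrho(z)=|F\cap(z+F')|/(|F||F'|)$. It is even, and $\varrho^{1/d}$ is concave on $F+F'$ by the Brunn–Minkowski inequality. So $\varrho$ is maximal at $0$, and $\varrho\ge2^{-d}\varrho(0)$ on $(F+F')/2$. Integrating over this set gives $1\ge4^{-d}\varrho(0)|F+F'|$. ∎

## 4 Proofs of the converse and the consequences

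### 4.1 Lower bounds

Take $x=0$. In the Gaussian model with $2n$ observations, the Kullback–Leibler divergence between the laws under $f_1$ and $f_2$ is $\mathrm{KL}=n\int_Q(f_1-f_2)^2$. Both proofs compare a bump with the same bump erased inside a window.

*Proof of Theorem 2.* Fix $a,b$, and put $v=\min(v_a,v_b)$ and $\alpha=4A\varepsilon(v)$. If $\alpha>1$, then $v<16A^2\log n/n$ and (5) holds. Otherwise let $\|\cdot\|$ be the norm with unit ball $H_a$, and define
$$f_1(z)=\alpha\Big(1-\frac{\|z\|}{2A}\Big)_+,\qquad f_2=f_1\mathbf 1_{\mathbb R^d\setminus W_b}.$$

On $z+H_a/2$, the function $f_1$ is within $\alpha/(4A)$ of the constant $f_1(z)$. So under $f_1$ we have $B_a\le\alpha/(4A)$ by (2), and (4) forces $\tilde f(0)\ge\alpha/2$. Under $f_2$ we have $B_b=0$ and $f_2(0)=0$, so (4) forces $\tilde f(0)\le\alpha/4$.

We thus have a test between $f_1$ and $f_2$ whose two error probabilities sum to at most $2/n$. By the Bretagnolle–Huber inequality [22, §2.4], this sum is at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(n/4)\ge\frac12\log n$.

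On the other hand, $f_1-f_2$ is supported in $2AH_a\cap W_b\subset2A(H_a\cap W_b)$. Therefore
$$\mathrm{KL}\le n\alpha^2(2A)^d|H_a\cap W_b|=16A^2(2A)^d\,\frac{|H_a\cap W_b|}{v}\,\log n .$$
Comparing the two bounds gives (5). ∎

*Proof of Proposition 6.* Fix a smooth $\varphi$ supported in $[-\frac12,\frac12]$ with $0\le\varphi\le\varphi(0)=c_0$. Take $c_0>0$ so small that $h^\beta\varphi(\cdot/h)$ has $C^\beta$ norm at most $1$ for all $h\le1$. Put $s=16A^2h$, and choose $h$ so that
$$\alpha:=c_0h^\beta=2A\,\varepsilon(s^d).$$
Then $h\asymp(\log n/n)^{1/(2\beta+d)}$, and $s\le1$ for large $n$.

Let $f_1(z)=h^\beta\varphi(z_1/h)$ and $f_2=f_1\mathbf 1_{\mathbb R^d\setminus sQ}$. Then
$$\mathrm{KL}\le n\alpha^2hs^{d-1}=\tfrac14\log n .$$
The event $\Omega=\{|\tilde f(0)|>\alpha/2\}$ has probability at most $1/n$ under $f_2$. Data processing gives $\mathbb P_{f_1}(\Omega)\log n\le\mathrm{KL}+\log2$, so $\mathbb P_{f_1}(\Omega)\le\frac12$ for $n\ge16$. Outside $\Omega$, the error under $f_1$ is at least $\alpha/2$. ∎

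### 4.2 Proofs of the corollaries

*Proof of Corollary 3.* There are at most $(2n^2+1)^{d^2}\le n^{3d^2}$ frames. They share a window, so Theorem 1 applies.

Put $h_j=\delta_n^{1/\beta_j}/\sqrt d$, and let $\Gamma_*$ have columns $h_je_j$. The rotated box $H_*=\Gamma_*Q$ lies in $Q$. Its volume is $d^{-d/2}\delta_n^\rho$, and $\delta_n^\rho\ge\log n/n$. So for $n\ge n_0(d)$ we have $|H_*|\ge2^d/n$, and hence $h_j\ge1/n$.

Round the entries of $\frac34\Gamma_*$ to $n^{-2}\mathbb Z$ to obtain $\Gamma$. In the $\ell_\infty$ operator norm,
$$\|\Gamma_*^{-1}\Gamma-\tfrac34I\|\le d^{3/2}/n\le\tfrac14 .$$
Thus $H_*/2\subset\Gamma Q\subset H_*$. It follows that $a=(\Gamma Q,Q)$ is one of our frames, and $\varepsilon(v_a)\le C\delta_n$.

Fix $z\in x+Q/2$. On the box $z+H_*/2\subset x+Q$, let $I_j$ be polynomial interpolation at $\ell+1$ equally spaced nodes in direction $e_j$. These operators are bounded in supremum norm by a constant depending on $\ell$. Taylor's theorem gives $\|f-I_jf\|_\infty\le CLh_j^{\beta_j}\le CL\delta_n$, and the left side vanishes if $\beta_j=\infty$. Moreover $I_1\cdots I_df\in\mathcal P_{d\ell}$, and
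$$f-I_1\cdots I_df=\sum_jI_1\cdots I_{j-1}(f-I_jf).\tag{13}$$
By (2), $B_a\le CL\delta_n$. ∎

*Proof of Corollary 4.* We use two classical results.

- The strong maximal operator, which takes the supremum of averages over axis-parallel boxes, is bounded on $L^s(\mathbb R^d)$ for $s>1$ [12]. Hence so is $\mathsf M_Q$.
- Whitney's inequality [6, Ch. 6] states that, for an interval $I$ and $1\le s<\infty$,
$$\inf_{\deg q\le\ell}\int_I|\phi-q|^s\le\frac{C(\ell,s)}{|I|}\int_0^{|I|}\!\!\int_I|\Delta_t^{\ell+1}\phi(y)|^s\,dy\,dt .$$

Let $H_a$ have sides $h_j$. For $\zeta\in\{0,\frac12\}^d$, let $\Pi^\zeta_j$ be the orthogonal projection, in the $j$-th variable, onto piecewise polynomials of degree $\ell$ with breakpoints $(\mathbb Z+\zeta_j)h_j$. These projections are uniformly bounded on every $L^s$. Summing Whitney's inequality over the intervals and integrating over the other variables gives
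$$\|f-\Pi^\zeta_jf\|_{p_j}\le Ch_j^{\beta_j}.$$

The interior of any box $z+H_a/2$ lies in a single cell of one of these $2^d$ grids. On that cell, $\Pi^\zeta_1\cdots\Pi^\zeta_df$ belongs to $\mathcal P_{d\ell}$. Telescoping as in (13), the bias at $x$ satisfies $B_a(x)\le\sum_j\phi_j(x)$, where
$$\phi_j=\sum_\zeta\mathsf M_Q\mathsf M_Q\big[\Pi^\zeta_1\cdots\Pi^\zeta_{j-1}(f-\Pi^\zeta_jf)\big],\qquad\|\phi_j\|_{p_j}\le Ch_j^{\beta_j}.$$

Let $\mathcal E(x)=\min\{1,\ \min_a(B_a(x)+\varepsilon(|H_a|))\}$. For $t\in[\delta_n,1]$, put $w=(\delta_n/t)^{p^*}$. Let $h_j$ be the smallest power of two that is at least $(tw^{1/p_j})^{1/\beta_j}$. Then $h_j\le1$ and
$$\prod_jh_j\ge t^\rho(\delta_n/t)^{2+\rho}=\frac{\log n}{nt^2}\ge\frac1n .$$
These sides therefore define a frame with $\varepsilon(|H_a|)\le t$. Markov's inequality gives $|\{\phi_j>t\}|\le Cw$, so
$$|\{x\in Q:\mathcal E(x)>(d+1)t\}|\le C(\delta_n/t)^{p^*}.$$
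Since $p<p^*$, integrating over $t$ yields $\int_Q\mathcal E^p\le C\delta_n^p$.

Finally, $|\hat f-f|\le3$ always, so Theorem 1 gives
$$\mathbb E|\hat f(x)-f(x)|^p\le C\mathcal E(x)^p+3^pn^{-\tau}.$$
Integrate over $Q$ and use $n^{-\tau}\le\delta_n^p$. ∎

*Proof of Corollary 5.* The number of frames is polylogarithmic in $n$, so for the upper bounds it suffices to check (3). Let $H_a$ and $H_b$ have sides $h_j$ and $h_j'$, all at most $1$, and put $V=\min(|H_a|,|H_b|)$. The first row of the table is immediate. For the third,
$$|H_a\cap H_b|=\prod_j\min(h_j,h_j')\ge|H_a||H_b|\ge V^2 .$$

For the second row, let $W_b=sQ$, so that $s^d\ge V$. If every $h_j\ge s$, then $|H_a\cap W_b|=s^d\ge V^{2-1/d}$. Otherwise intersecting with $W_b$ shortens at most $d-1$ sides, each by a factor no smaller than $s$. Then $|H_a\cap W_b|\ge s^{d-1}|H_a|\ge V^{2-1/d}$.

For optimality, take a power of two $s\asymp n^{-1/(4d)}$ and put $h=s^d$. Let $H_a$ have sides $(h,1,\dots,1)$, and choose $b$ as follows.

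- In the first row, take $b=a$.
- In the second, take $H_b=W_b=sQ$.
- In the third, take $H_b=W_b$ with sides $(1,h,1,\dots,1)$.

In each case $|H_a|=|H_b|=h$ and $|H_a\cap W_b|=h^\theta$, which exceeds $\log n/n$ for large $n$. If an exponent $\theta'$ were attainable, Theorem 2 would give $h^{\theta'}\le A'h^\theta$. Since $h\to0$, this forces $\theta'\ge\theta$. ∎

## 5 Algorithm and computational complexity

For a test point $x$, SCOPE runs as follows.

1. For each frame $a$, fit $g_a$ tile by tile on the first half of the data.
2. For each pair $(a,b)$, compute $\Lambda_{ab}(g_a)$ and the three discrepancies on the second half.
3. Return $g_a(x)$ for the frame that minimizes $J(a)$.

Fix $d$ and $r$, and suppose the windows are parallelepipeds. By exhaustive search, Step 1 costs $O(n^{2d_r+1})$ operations per frame. The discrepancies cost $O(n)$ per pair.

The quantity $\Lambda_{ab}(g_a)$ is the mean of a random variable bounded by $2\cdot4^m$. With probability $1-n^{-\tau}$, averages of $n$ simulated draws approximate all these means to within $C\varepsilon(1)\le C\varepsilon(v_a)$. This changes each $J(a)$ by at most a constant factor, which does not affect the proof. The procedure thus runs in time polynomial in $n$.

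Proposition 10 uses only two properties of the fits: they take values in $[-2,2]$, and they are independent of the second half. Step 1 can therefore be replaced by any learner, such as a forest or a neural network clipped to $[-2,2]$. Inequality (4) then holds with $\mathrm{err}_a$ added inside the minimum.

## 6 Concluding remarks

**Degenerate designs.** Assumption (A1) allows arbitrarily rough densities. It excludes densities that vanish near $x$, points on the boundary of the support, and data on a manifold. We do not know what replaces (3) in those cases.

**Growing dimension.** The exponents in our results are sharp for each fixed $d$, but our constants grow at least exponentially with $d$. The degree of the polynomial running time also depends on $d$. A version for high-dimensional data would need sparse or low-rank families of shapes and a faster search over them.
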